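# ε-Greedy Q-Learning Can Have Any Limit-Computable Action Frequency in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Newcomblike environment, what happens to an agent depends on its policy as well as its actions. A learner's policy need not converge in such an environment, which raises the question of what its action frequencies do. We answer this for tabular ε-greedy Q-learning with zero initial values and polynomially decaying learning and exploration rates, in finite two-action environments with rational data. For a computable agent of this kind, the constants that arise as the almost sure limit frequency of an action in a given state are exactly the limit-computable numbers in [0,1]. Almost sure convergence of the frequency is $\Pi^0_3$-complete, and almost sure convergence of the policy is undecidable. Our examples have discount factor zero and policy-independent rewards. With their transitions held fixed, they keep exactly the same limit under every sufficiently small change of those rewards. The same results hold for ordinary finite MDPs with state aggregation.

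## 1 Introduction

In Newcomb's Problem, a predictor fills a box according to what it expects an agent to choose. Bell, Linsefors, Oesterheld and Skalse (2021) asked how reinforcement learners behave when they face such predictors repeatedly. They proved that a value-based agent can only converge to a *ratifiable* policy, one that is optimal in the environment it induces. They also showed that the policy may fail to converge.

For that case they studied the frequencies with which actions are taken, and found necessary conditions on their limits in problems with one state. For example, all actions with positive limit frequency must be equally good when played deterministically (their Theorem 7). Barring a tie, a limit frequency is therefore 0 or 1.

One would like a similar theory for problems with several states, at least for generic rewards. It should say when the frequencies converge and what they converge to. We determine the possible constant limits exactly, and the answer shows that no algorithm can do either. For instance, there is a finite environment, with an open set of reward functions, in which Q-learning almost surely takes an action with limit frequency equal to Chaitin's halting probability Ω.

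### 1.1 Newcomblike Decision Processes

A Newcomblike decision process (NDP) $\langle S,A,T,R,\gamma\rangle$ is an MDP whose transitions and rewards may also depend on the agent's current policy π. We take $S$ finite and $A=\{0,1\}$, and we fix an initial state and a distinguished state $s^*$.

We call an NDP **rational** if:

- its transition probabilities are polynomials in π with rational coefficients;
- its rewards $R(s,a,s')$ are rational numbers that do not depend on π;
- γ is rational.

Polynomial transitions arise when a predictor simulates the agent a fixed number of times.

A **δ-perturbation** changes each reward $R(s,a,s')$ by at most δ and leaves the transitions alone. The rewards for action 1 may also be made random within these bounds. They are then drawn independently from a law that depends only on $(s,1,s')$.

### 1.2 Reinforcement Learning Agents

The agent starts with $Q=0$. The $n$-th time it takes action $a$ in state $s$, it updates

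$$Q(a\mid s)\leftarrow(1-n^{-\omega})\,Q(a\mid s)+n^{-\omega}\big(r+\gamma\max_{a'}Q(a'\mid s')\big).$$

The *greedy* action is the one with the larger Q-value, with ties going to action 0. At time $t$ the agent takes the other action with probability $\varepsilon_t\le 1/2$. We call such a step *exploratory*. The sequence $\varepsilon_t$ is deterministic, and $t^c\varepsilon_t$ has a finite positive limit.

The agent is **η-regular** if $\omega\in[\eta,1]$ and $c\in[\eta,1-\eta]$, and **regular** if this holds for some $\eta>0$. The case $\omega=1$ is sample averaging. The agent is **computable** if ω is rational and $(\varepsilon_t)$ is computable.

Let $P_t$ be the fraction of the visits to $s^*$ up to time $t$ at which action 1 was taken. Before the first visit, $P_t=0$.

## 2 Possible Limit Frequencies

Our main result says that the frequency can be made to follow any computable sequence.

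**Theorem 1.** *Given a rational $\eta\in(0,1/2)$ and a program for a sequence of rationals $y_j\in[0,1]$, one can compute a rational NDP with $\gamma=0$ and a number $\delta>0$ with the following property. For every η-regular agent and every δ-perturbation, almost surely:*

1. *the set of limit points of $P_t$ is $[\liminf y_j,\ \limsup y_j]$;*
2. *for large $t$, the state $s^*$ is visited at least $t/(\log t)^{O(1)}$ times by time $t$.*

The proof is in Appendices A to C. It uses the gap between the two Q-values of a state as a reservoir. Punishing the greedy action in one state while rewarding it in another pours one reservoir into the other, and the agent's behaviour shows when the first is empty.

Pouring multiplies the amount by an unknown factor, which depends on the perturbation. We therefore send all stored amounts around one ring of reservoirs, so that they all pick up the same factors. Their ratios can then hold the counters of a counter machine. The wait for an exploratory step serves as a clock that allows longer and longer computations. Each computation starts afresh, so early errors do no lasting harm. The environment keeps its place in the program in the agent's own policy, where the predictor reads it.

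A real number is **limit-computable** if it is the limit of a computable sequence of rationals. No rate of convergence is required, so these numbers include uncomputable ones such as Ω.

**Theorem 2.** *Fix a computable regular agent. A number $x\in[0,1]$ is the almost sure limit of $P_t$ in some rational NDP if and only if $x$ is limit-computable.*

## 3 Undecidability of Convergence

The ratifiable policies of a rational NDP form a semialgebraic set, which can be computed from the NDP. The behaviour of the learner is much harder to determine.

**Theorem 3.** *Fix a computable regular agent.*

1. *The set of rational NDPs in which $P_t$ converges almost surely is $\Pi^0_3$-complete. It remains $\Pi^0_3$-hard under the promise that the probability of convergence is 0 or 1.*
2. *It is undecidable whether the agent's policy converges almost surely in a given rational NDP.*
3. *No algorithm maps each rational NDP to a time $t$ such that $\mathbb P(|P_t-x|<1/4)\ge2/3$ whenever the frequency converges almost surely to a constant $x$.*

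By part 1, even an oracle for the halting problem does not decide whether the frequency converges.

## 4 Ordinary Environments with Aggregated States

An **aggregated MDP** is an ordinary finite MDP in which the agent sees only a function of the state, and indexes its Q-table by what it sees. We let rewards depend only on the observed transition, and $s^*$ is now an observation. The MDP is rational if all its data are rational.

**Theorem 4.** *Theorems 1, 2 and 3 hold with rational aggregated MDPs in place of rational NDPs.*

## 5 Related Work

The model and the question come from Bell et al. (2021). Performative reinforcement learning designs algorithms for policy-dependent environments, with guarantees under small sensitivity (Mandal et al., 2023) or for mixtures of policies (Mandal, 2026).

Oscillation of value-based learners is known in games (Banchio and Mantegazza, 2022), under function approximation (Gopalan and Thoppe, 2022), and under aggregation (*Coarse Learning in Markov Decision Problems*, 2026). The last of these proves almost sure non-convergence of frequencies in an example.

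The closest undecidability result for learning that we know of is due to Andrade, Frongillo and Piliouras (2023). They embed Turing machines in deterministic replicator dynamics, with the input encoded in the initial condition. Here the learner is the sampled algorithm with its exploration noise, the conclusions hold with probability one, and the rewards need no exact tuning.

We borrow several ideas. Counter machines (Minsky, 1967) were embedded in constrained random walks and queueing networks by Gamarnik (2002) and Gamarnik and Katz (2009). Storing a counter in the exponent of a continuous quantity is familiar from hybrid automata (Henzinger et al., 1998). Theorem 2 is modelled on results in which computability is the only restriction on a long-run quantity, such as those of Hochman and Meyerovitch (2010) and Hellouin de Menibus and Sablik (2018).

## 6 Discussion and Further Work

Ratifiability describes value-based learners whose policies converge. For regular ε-greedy agents in general finite NDPs, no effective solution concept can predict the limit frequencies. Excluding a null set of reward functions does not change this, because each of our examples occupies an open set of them. A positive theory must restrict the transitions or change the learner.

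Our environments are large and built for the purpose. We do not prove robustness to changes in the transitions or the discount factor, to policy-dependent changes in the rewards, or to noise in the reward for action 0. We also do not treat softmax agents. It would be particularly interesting to know whether Theorem 1 survives when all transition probabilities are bounded away from zero.

## A Construction of the Environment

### A.1 The counter machine

Our counter machines have finitely many counters, initially zero, and a binary flag. A step increments a counter, decrements a positive counter, tests a counter for zero, flips a fair coin, or sets the flag. Read the coin flips as the binary digits of a number $\xi\in[0,1]$, and let $\xi^{(j)}$ be its truncation to $j$ digits.

**Lemma 5.** *From a program for $(y_j)$ one can compute a non-halting counter machine for which there are numbers $\nu_j\to\infty$ with the following property. For all large $j$ and all coin flips, from step $\nu_j$ onwards the flag equals $\mathbf 1\{\xi^{(i)}<y_i\}$ for some $i\ge j$. From step $\nu_j$ to step $\nu_j^2$ this holds with $i=j$.*

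*Proof.* Epoch $j$ has three parts. First, the machine computes $\lceil 2^jy_j\rceil$. Second, it flips a coin, updates the integer $2^j\xi^{(j)}$, and sets the flag by comparing the two integers. Third, it idles.

The second part takes $O(2^j)$ steps and restores all counters other than its own. The other parts do not depend on the coins, and they add their steps to a tally. Let $z_j$ be $2^j$ plus the tally after the first part, and make the third part last at least $z_j^3$ steps. Let $\nu_j$ be the latest step, over all coin flips, at which epoch $j$ sets the flag. Then $\nu_j=O(z_j)$, so $\nu_j^2\le z_j^3$ for large $j$. ∎

Let $r$ be the number of counters. Put $\theta=\eta^2/4$, choose an odd $m\ge4/\eta$, and put $M=4m^2$. Choose an integer

$$K\ge\max\{3M,\ 9^{4(r+2)^2/\theta}\},\qquad\text{and put}\qquad\delta=\frac1{1000K}.$$

### A.2 Cells

A *cell* $i$ is a state in which the agent is offered a prize $p\in\{-1,1/K,1,2,8\}$. Action 1 *accepts*: it pays $p$ and leads to an outcome state $(i,p)$. Action 0 *refuses*: it pays 0 and leads to an outcome state $(i,0)$. In all other states the action has no effect and pays 0. These are the rewards before perturbation.

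A cell is *full* if action 1 is greedy there, and *empty* otherwise. After $n$ acceptances its *height* is

$$H=n^\omega\big(Q(1\mid i)-Q(0\mid i)\big).$$

Full cells have $H\ge0$ and empty cells have $H\le0$.

Since $\gamma=0$, the value $Q(0\mid i)$ lies in $[-\delta,\delta]$ and changes only at the first refusal. Later refusals leave $H$ unchanged. An acceptance of the prize $p$ acts by

$$H\mapsto\rho H+e,\qquad \rho=\frac{(n+1)^\omega-1}{n^\omega}\in[1-n^{-\omega},1],\qquad |e-p|\le2\delta\le0.002|p|.\tag{1}$$

Here $e$ is the reward minus $Q(0\mid i)$, and the term $\rho H$ is absent when $n=0$. Positive prizes keep a full cell full, and the prize −1 keeps an empty cell empty.

After the first refusal, write $f_{i,p}$ for the mean of $e$ when $p>0$, and $-d_i$ for its mean when $p=-1$.

### A.3 The controller

We first describe a controller with finite memory that sees only the agent's actions. It uses the cells $s^*$ and $C$, and the *working cells*

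$$Z,\ Z',\ G,\ G',\ X_0,\dots,X_{r+1},\ Y,\ Y',\ W.$$

Its program is built from the following operations.

- **Open$(i,p)$.** Offer $p>0$ at $i$ until it is accepted $m$ times in a row.
- **Cycle**, applied to a list of distinct cells with prizes. Go round the list repeatedly, repeating each offer until it is accepted. Stop when an offer of −1 is refused $m$ times in a row, and *declare* that cell empty.
- **Drain$(i)$.** Cycle on the single entry $(i,-1)$.
- **Move$(i\to(j_1,p_1),\dots,(j_l,p_l))$.** Open each destination with its prize. Then Cycle on $(j_1,p_1),\dots,(j_l,p_l),(i,-1)$.
- **Timed$\{B\}$.** Open$(Z,1)$, and *wind* $Z$ by offering 1 until there have been $m$ refusals. Then repeat the following *pass*: run $B$; Move$(Z\to(Z',1/K))$; Move$(Z'\to(Z,1/K))$; run Drain$(Z)$, cut off after $M$ acceptances. Stop when this last operation declares $Z$ empty.

Between machine steps, $X_0,\dots,X_r$ hold amounts numbered $0,\dots,r$, and $X_{r+1}$ is empty. Arrange these cells in a ring. A *revolution* consists of $(r+1)(r+2)$ Moves, each into the empty cell from its predecessor. Every amount then crosses every edge once and returns home.

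All edges use the prize 1, except $X_{r+1}\to X_0$. That edge uses 8 for amounts that are *boosted*, and 2 for the others.

Each machine step is carried out by one revolution:

- To increment counter $i$, boost amount $i$.
- To decrement counter $i$, boost all amounts except $i$.
- Other steps boost nothing.
- To test counter $i$, add the destination $(Y,2)$ to the first Move of amount 0, and $(Y',1)$ to the first Move of amount $i$. After the revolution, Cycle on $(Y,-1),(Y',-1)$. Report zero if $Y'$ is the cell declared empty. Then Drain both.

The controller repeats the following **stage** forever.

1. Open$(G,1)$. Then Timed$\{$Move$(G\to(G',2))$; Move$(G'\to(G,2))\}$.
2. Move$(G\to(X_0,1),\dots,(X_r,1),(W,1))$.
3. Reset the machine's control state and flag. Run Timed{one machine step}. Let $b$ be the resulting flag.
4. Repeat the following *round*, stopping after the round in which $W$ is declared empty: Open$(s^*,1)$; if $b=1$, run Timed{offer 1 at $s^*$ until it is refused once}; Drain$(s^*)$.
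5. For each working cell $i$, Open$(i,1)$ and Drain$(i)$.

Every visit to $s^*$ is preceded by a *detour*. The controller visits $C$ once and offers −1. If this is accepted, and $W$ has not been declared empty in this stage, it offers −1 at $W$ until there is one acceptance or there are $m$ refusals in a row. In the second case it declares $W$ empty.

The memory holds the place in the program, the machine's control state and flag, the bounded counts used above, and whether $W$ has been declared empty. It changes only at outcome states. It does not record the position within a Cycle or a detour, since the current state shows that.

Taking pairs (memory, state) as hidden states gives the aggregated MDP of Theorem 4.

### A.4 Storing the memory in the policy

To obtain an NDP, add a *memory cell* for each valid pair $(q,s)$ of a memory value and a state at which to resume. Add also a hub, which is the initial state.

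At every step, the predictor samples $m$ actions from the current policy at each memory cell, and regards the cell as full if most of them are 1. The following rules use this reading.

- In a state of the controller, suppose exactly one memory cell is full and its memory value is valid for the current state. Then follow the controller. If the controller would change its memory to $q'$ and go to $s'$, go to the memory cell $(q',s')$ instead.
- In any other case at a state of the controller, go to the hub. From a cell, do so through an outcome state, after offering −1.
- At a memory cell, offer 1 if it is empty and −1 if it is full. Return to it from the outcome state until an acceptance has flipped it. The outcome state records the direction of the attempt.
- After filling a memory cell, go to another full memory cell if there is one. Otherwise, and after emptying a memory cell, go to the hub.
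- At the hub, if exactly one memory cell $(q,s)$ is full, go to $s$. If several are full, go to the first of them. If none is full, go to the memory cell for the start of a stage.

The transition probabilities are polynomials in π with rational coefficients.

Suppose that from some time on all readings are correct and no first refusal occurs. Provided each flip is completed, these rules lead from any configuration to one with a single full memory cell. From then on the NDP runs the controller, possibly starting in the middle of a stage, and pauses for two flips at each change of memory.

The analysis below covers both environments. For the aggregated MDP, ignore the predictor and the pauses.

## B Analysis of a Stage

**Lemma 6.** *Almost surely, (a) to (d) hold for all large $t$, and (e) holds.*

*(a) The predictor's reading at time $t$ is correct, and no first refusal occurs at time $t$.*

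*(b) In each state, fewer than $m$ of the first $\lceil t^{c/2}\rceil$ visits from time $t$ onwards are exploratory.*

*(c) Take any state, any action, and any interval within $[t,2t]$. Consider the visits to that state in that interval at which that action is greedy. If $D$ of them are exploratory, and Λ is the sum of $\varepsilon_u$ over them, then $|D-\Lambda|\le(\sqrt\Lambda+\log t)\log t$.*

*(d) For each cell, each prize and each $l\le t$, the first $l$ rewards for that prize from time $t$ onwards sum to within $\sqrt l\log t$ of $l$ times their mean.*

*(e) A state has infinitely many exploratory visits if and only if the sum of $\varepsilon_u$ over its visits diverges.*

*Proof.* There are finitely many first refusals. A wrong reading has probability $O(\varepsilon_t^{m/2})=O(t^{-2})$. A union bound over sets of $m$ visits shows that (b) fails with probability $O((t^{c/2}t^{-c})^m)=O(t^{-2})$.

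For (c), Freedman's inequality gives

$$\mathbb P(|D-\Lambda|\ge x,\ \Lambda\le v)\le2\exp\big(-x^2/(2v+2x)\big).$$

Apply this for $v=1,2,4,\dots$ up to $4t$ and for all intervals. The total failure probability is $\exp(-\Omega(\log^2t))$. Hoeffding's inequality gives the same bound for (d). The Borel–Cantelli lemma now gives (a) to (d), and Lévy's conditional version of it gives (e). ∎

Fix an outcome satisfying Lemma 6, and consider only sufficiently late times. Implicit constants may depend on the outcome, and $\tilde O$ hides fixed powers of $\log t$. If $V$ is the number of visits in (c), then

$$V=O\big(t^c(D+\log^2t)\big),\qquad D=O\big(t^{-c}V+\log^2t\big).\tag{2}$$

**Lemma 7.** *Open ends with its cell full, at most $m^2$ visits after the cell is first full. A cell declared empty is empty. An empty cell other than $C$ that keeps being offered −1 is declared empty after fewer than $m$ further acceptances. A Move from height $H$ into empty destinations leaves a destination with prize $p$ at height at most*

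$$1.01\,p\,(H^++M).\tag{3}$$

*Proof.* By (b), any $m$ consecutive visits include a greedy action. Any $m^2$ consecutive visits include fewer than $m$ exploratory actions, and hence $m$ greedy actions in a row. This proves the first three claims.

By (1), the source of a Move is empty after at most $H^+/0.998+1$ acceptances. A destination has height at most $1.002p$ when it first becomes full. It then receives at most $m^2+H^+/0.998+1+m$ further prizes. This gives (3). ∎

Let $t_k$ be the time at which step 5 is completed for the $k$-th time, and let stage $k$ be the stage that begins then.

**Lemma 8.** *There are infinitely many stages. In every late stage, with $t=t_k$:*

1. *each Timed makes at most $1+\log_Kt$ passes;*
2. *working cells other than $Z,Z'$ have height at most $t^\theta$;*
3. *the number $N$ of rounds is $O(t^\theta)$, and the stage lasts $\tilde O(t^cN)\le t^{1-\eta/2}$ steps.*

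*Proof.* **Termination.** No wait for an acceptance or a refusal lasts forever. Otherwise the cell would eventually be visited at a positive rate with its greedy action unchanged, contradicting (b) or (e). So (1) and Lemma 7 show that every flip, Open, Cycle and winding terminates, even if it is entered in the middle.

After one complete pass of a Timed, $Z'$ is empty. Consider any pass that starts with $Z'$ empty and $Z$ at height $H$. By (3) and $K\ge3M$, its two Moves leave $Z$ at height at most $H^+/K+1$. If $H\le K$, the final Drain declares $Z$ empty after fewer than $3+m<M$ acceptances. If that Drain is cut off, the remaining height is at most $H^+/K$. Hence every Timed terminates.

Every round of step 4 after the first complete one starts with $s^*$ empty, so it contains an exploratory visit to $s^*$. Suppose step 4 lasted forever. By (e), the sum of $\varepsilon_u$ over visits to $s^*$ would diverge. So would the sum over the preceding visits to $C$. Then $C$ would be accepted infinitely often, and $W$ would be emptied and declared empty, a contradiction.

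Thus there are infinitely many stages, and all late ones are executed in full. They start with $s^*$, $C$ and all working cells empty, so every Move has empty destinations. Between two Opens, a working cell or $s^*$ accepts −1 while empty only $O(1)$ times. Their heights are therefore bounded below. Memory cells have bounded heights, since a flip ends within 1.01 of zero.

**Sizes.** We argue up to time $2t$, and will find that the stage ends before then. By (2), a wait for $O(1)$ exploratory actions takes $\tilde O(t^c)$ visits. This covers Open, winding, waiting for one refusal at $s^*$, and filling a memory cell. Emptying a memory cell takes $O(1)$ visits.

In particular, winding leaves $Z$ at height $\tilde O(t^c)\le t$, which gives claim 1.

There are then at most $2(r+2)^2(1+\log_Kt)$ Moves among the other working cells. By (3), each multiplies the quantity (largest positive height among those cells) $+\,2M$ by at most 9. By the choice of $K$, these heights are $O(t^{\theta/2})$. This gives claim 2.

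**Duration.** All positive heights, including that of $s^*$, are now $\tilde O(t^c)$. So each Open, Cycle or wait makes $\tilde O(t^c)$ visits, including those to $C$. By (2), only $\tilde O(1)$ of these are exploratory. The memory therefore changes $\tilde O(1)$ times during the operation, including the changes at $W$. Each change takes $\tilde O(t^c)$ steps, so the whole operation takes $\tilde O(t^c)$ steps.

Steps 1, 2, 3 and 5 contain $O(\log t)$ operations, and so does each round.

Before the last round, $C$ is accepted $O(t^\theta)$ times, by claim 2 for $W$. By (2), $C$ and hence $s^*$ are visited $O(t^{c+\theta})$ times in that period. Each round contains an exploratory visit to $s^*$, so (2) gives $N=O(t^\theta)$. Since $c+\theta<1-\eta/2$, claim 3 follows. ∎

Claim 3 implies $k=\Omega(t_k^{\eta/2})$. Each working cell is accepted in every late stage. Hence, in (1),

$$1-\rho=O(t^{-\eta^2/2})=O(t^{-2\theta})\quad\text{for every working cell.}\tag{4}$$

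Over $O(t^\theta)$ acceptances, the factors ρ therefore multiply to $1-O(t^{-\theta})$.

**Lemma 9.** *There is a constant $a\in(0,\theta)$ such that, in every late stage:*

1. *each Timed makes at least $a\log t$ passes;*
2. *step 2 leaves $W$ at a height $h_k\ge t^a/2$, and emptying it takes $(1+o(1))h_k/d_W$ acceptances;*
3. *step 3 simulates the counter machine without error.*

*Proof.* Consider a Move from a full source of height $H$, and put $h=\min\{\max\{H,1\},t^\theta\}$. The map (1) is increasing in $H$. At heights in $[0,t^\theta]$, an acceptance of −1 removes at most 1.003, by (4). So emptying the source takes at least $h/1.003$ acceptances. Counting only the last $\lceil h/1.003\rceil$ prizes at a destination shows that its final height is at least

$$0.99\,ph.\tag{5}$$

By (b), winding includes at least $t^{c/2}-m\ge2t^\theta$ acceptances. By (4), it leaves $Z$ at height at least $t^\theta$. If a pass starts at height at least $h\in[10MK^2,t^\theta]$, then by (5) it ends at height at least

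$$0.97h/K^2-1.01M\ge h/(2K^2).$$

This proves claim 1 for a suitable $a$.

By (5) again, step 1 leaves $G$ at height at least $3^{a\log t}\ge t^a$. Step 2 then leaves each destination at height at least $0.99t^a$.

Now let a source have height $H\in[t^a/2,t^\theta]$, and let $\tau=\Theta(H)$ be the number of acceptances that empty it. Summing (1), and using (d) and (4), gives

$$d_i\tau=H+O\big(\sqrt H\log t+Ht^{-\theta}\big).$$

This proves claim 2. By the same calculation and Lemma 7, a destination $(j,p)$ ends at height

$$\frac{f_{j,p}}{d_i}\,H\,\big(1+O(t^{-a/3})\big).\tag{6}$$

Let λ be the product of the ratios $f_{j,p}/d_i$ around the ring without a boost, and let $\mu=f_{X_0,8}/f_{X_0,2}$. Since $K\ge r+2$, we have $\lambda\ge1.9$ and $\mu\in[3.9,4.1]$, and every partial product is at least 0.99.

By (6), a revolution multiplies boosted amounts by $\lambda\mu$ and all others by the same factor λ, up to a relative error $O(t^{-a/3})$. There are $O(\log t)$ revolutions, so the accumulated relative error is $o(1)$. By induction, all amounts stay above $t^a/2$, and (6) continues to apply.

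As long as all tests have been correct, the heights after each machine step therefore satisfy

$$H(X_i)/H(X_0)\in[0.98,1.02]\cdot\mu^{n_i},$$

where $n_i$ is the value of counter $i$. In the next test of counter $i$, this gives $H(Y)\ge1.8H(Y')$ if $n_i=0$, and $H(Y')\ge1.8H(Y)$ if $n_i\ge1$. By the estimate for τ and Lemma 7, the lower cell is declared empty while the higher one is still full. So this test is also correct. ∎

**Lemma 10.** *Let $\ell_k$ be the number of visits to $s^*$ in stage $k$, and let $b_k$ be the flag in that stage. Then*

$$\ell_k=(1+o(1))\,\frac{h_k}{d_W\,\varepsilon_{t_k}}.$$

*Action $b_k$ is taken at all but $o(\ell_k)$ of these visits, and the stage lasts $\tilde O(\ell_k)$ steps.*

*Proof.* The cell $C$ is visited exactly $\ell_k$ times, and its acceptances are its exploratory visits. There are $(1+o(1))h_k/d_W$ of them before $W$ is declared empty, and $\tilde O(1)$ in the rest of the last round. Throughout the stage, $\varepsilon_u=(1+o(1))\varepsilon_t$. Since $h_k\ge t^a/2$, the formula follows from (c).

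By (2), there are $O(t^{-c}\ell_k)$ exploratory visits to $s^*$. Thus $N=O(t^{-c}\ell_k)$, and Lemma 8 gives the duration.

If $b_k=0$, each round contains $O(1)$ acceptances at $s^*$, for a total of $O(N)=o(\ell_k)$.

If $b_k=1$, each round contains at least $a\log t$ exploratory visits to $s^*$. So $N=O(t^{-c}\ell_k/\log t)$. Each round contains only $O(1)$ exploratory visits at which $s^*$ is empty. By (2), the number of visits at which $s^*$ is empty is

$$O\big(t^c(N+\log^2t)\big)=o(\ell_k).$$

All remaining refusals are exploratory, so there are $o(\ell_k)$ of them as well. ∎

## C Proof of Theorem 1

*Proof.* We use the environment of Appendix A. Let $v_k$ be the number of visits to $s^*$ before $t_k$. Lemmas 8 and 10 give, for large $k$,

$$v_k\ge t_k/(\log t_k)^{O(1)},\qquad v_{k+1}-v_k=\ell_k\le v_k^{1-\eta/3}.\tag{7}$$

Since $t_{k+1}/t_k\to1$, this proves part 2. It also shows that, uniformly for $t\in[t_k,t_{k+1}]$,

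$$P_t=\frac1{v_k}\sum_{i<k}\ell_ib_i+o(1).\tag{8}$$

When stage $k$ first reaches step 3, draw a uniform $\xi_k\in[0,1]$ independent of the past. Use its digits for the coin flips in the rest of that stage. The numbers $v_k$ and $\beta_k=h_k/\varepsilon_{t_k}$ are determined before this draw. Put $\beta_k=0$ if the stage does not reach step 3.

For rational $y\in[0,1]$, the series

$$\sum_k\frac{\beta_k}{1+v_k}\big(\mathbf 1\{\xi_k<y\}-y\big)$$

is a martingale transform. It converges almost surely on the event that $\sum_k\beta_k^2/(1+v_k)^2<\infty$. By Lemma 10 and (7), this event has probability one, because the terms are $O\big((v_{k+1}-v_k)v_k^{-1-\eta/3}\big)$.

Kronecker's lemma and Lemma 10 now give, almost surely and for all such $y$,

$$\frac1{v_k}\sum_{i<k}\ell_i\,\mathbf 1\{\xi_i<y\}\to y.\tag{9}$$

Both sides are monotone in $y$, so the convergence is uniform on $[0,1]$.

By Lemmas 5 and 9, there are indices $j_k\to\infty$ such that

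$$\mathbf 1\{\xi_k<y_{j_k}\}\le b_k\le\mathbf 1\{\xi_k<y_{j_k}+2^{-j_k}\}.$$

Together with (8) and (9), this puts every limit point of $P_t$ in $[\liminf y_j,\limsup y_j]$.

For the reverse inclusion, let $T_j=\lceil\exp(\nu_j^{3/2})\rceil$. A stage that starts in $[T_j^{1/2},T_j]$ runs the machine for between $(a/2)\nu_j^{3/2}$ and $1+\log T_j$ steps. For large $j$ this range lies in $[\nu_j,\nu_j^2]$, so $j_k=j$ for all these stages. By (7), earlier stages account for a vanishing fraction of the visits to $s^*$ up to $T_j$. Hence (8) and (9) give $P_{T_j}-y_j\to0$.

Both endpoints of the interval are therefore limit points of $P_t$. Since $P_{t+1}-P_t\to0$, so is every point between them. ∎

## D Proof of Theorem 2

*Proof.* If $x\in[0,1]$ is limit-computable, clip a computable approximating sequence to $[0,1]$ and apply Theorem 1.

Conversely, fix a rational NDP. After any finite history, the Q-values are algebraic numbers that can be computed and compared exactly. The probability of each finite history is therefore computable, and so is $\mathbb E[P_t]$, uniformly in $t$ and in the NDP. If $P_t\to x$ almost surely, then $\mathbb E[P_t]\to x$ by bounded convergence. Rational approximations to $\mathbb E[P_t]$ within $1/t$ form a computable sequence with limit $x$. ∎

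## E Proof of Theorem 3

*Proof.* **Part 1.** The sequence $P_t$ converges almost surely if and only if

$$\forall k\ \exists t\ \forall t'\ge t:\quad\mathbb E\Big[\max_{t\le u\le t'}|P_u-P_t|\Big]\le1/k.$$

The expectation is computable, as in Appendix D, so the inequality is a $\Pi^0_1$ condition. The whole statement is $\Pi^0_3$.

For hardness, take a statement $\forall k\,\exists n\,\forall l\ \phi(k,n,l)$ with φ decidable. For each $k$, keep a candidate $n$, starting at 0, and search for an $l$ that refutes it. Dovetail these searches. When the candidate for $k$ is refuted, output $2^{-k}$ and pass to the next candidate. After every search step, output 0.

The resulting sequence has lower limit 0. It converges exactly when each $k$ has only finitely many refuted candidates, that is, when the statement is true. Theorem 1 turns it into an NDP in which $P_t$ converges almost surely if the statement is true, and diverges almost surely otherwise.

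**Part 2.** Given a Turing machine, let $y_j=1$ if it halts within $j$ steps, and $y_j=0$ otherwise. Modify the controller so that it visits a gate state at the end of each stage with flag 1. From the gate it resumes with probability 1/2. Otherwise it enters an absorbing state in which actions 0 and 1 pay 0 and −1.

Couple this process with the one in which the gate always resumes, to which Appendix B applies unchanged.

If the machine halts, the latter process visits the gate infinitely often. The actual process is then absorbed almost surely. After absorption all greedy actions are eventually constant, so the policy converges.

If the machine does not halt, the latter process visits the gate an almost surely finite number $J$ of times. The actual process avoids absorption with probability $\mathbb E[2^{-J}]>0$. On that event the greedy action at $s^*$ changes infinitely often, so the policy does not converge.

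**Part 3.** Apply Theorem 1 to the sequence from part 2. The limit frequency is 1 if the machine halts and 0 otherwise. Given a time $t$ as in the statement, $\mathbb P(P_t>1/2)$ would be at least 2/3 in the first case and at most 1/3 in the second. This probability is computable, so we could decide the halting problem. ∎

## F Proof of Theorem 4

*Proof.* The controller of Appendix A.3 is a rational aggregated MDP. Appendices B and C apply to it with instantaneous changes of memory, which gives Theorem 1. Probabilities of finite histories are computable in every rational aggregated MDP, and the gate can be added to the controller in the same way. So Appendices D and E apply as well. ∎
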